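# Solving continuous set covering problems exactly: no finite discretization suffices for nine or more equal discs in the square

Claude

*Autonomous unpublished manuscript*

### With a finitely terminating cutting method for convex objects and pump portfolios

**Abstract** Continuous set covering problems are usually solved by replacing the set to be covered with a finite subset. We ask whether this can give the exact optimum. For covering a square by $N$ equal discs of minimum radius, we show that it cannot for any $N\ge 9$. Combined with a recent, partly computer-assisted treatment of small $N$, this shows that an exact discretization exists precisely for $N\in\{1,2,3,4,7\}$. The proof needs no knowledge of the optimal coverings. It shows that no covering of a rectangle, with radius at most $\sqrt2/6$ times the shorter side, is even a local minimizer of a discretized problem. We then replace discretization points by cuts derived from a fixed point theorem. The resulting algorithm terminates finitely with an exact solution when a polytope is covered by convex objects and the subproblems are solved exactly. The same holds for a pump portfolio model whose operation areas need not be convex.

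**Keywords** Semi-infinite programming · Continuous set covering · Discretization · Disc covering · Finite termination

## 1 Introduction

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be compact, let $f$ and $g_{ij}$ be continuous, and put $P_i(x):=\{y \mid g_{ij}(x,y)\le0,\ j=1,\dots,p_i\}$. Krieg et al. (2022) introduced the *continuous set covering problem*

$$\mathrm{CSCP}:\quad \min_{x\in X} f(x)\quad\text{s.t.}\quad Y\subseteq\bigcup_{i=1}^N P_i(x).$$

They treat it as a semi-infinite program and combine smoothing with the adaptive discretization of Blankenship and Falk (1976). Discretization replaces $Y$ by a finite subset $\dot Y$, which gives a relaxation $\mathrm{CSCP}(\dot Y)$. Error bounds for such relaxations are given by Still (2001) and Krieg et al. (2022). The latter also observe that a few well-placed points achieve much more than a fine grid. This raises the question of whether finitely many well-placed points can remove the error altogether.

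The model problem of Krieg et al. is to cover the unit square by three equal discs. With $N$ discs, we take $x=(c_1,\dots,c_N,r)\in Y^N\times[0,\operatorname{diam}Y]$ and $f(x)=r$. We write $r_N(S)$ for the least radius needed to cover $S\subseteq Y$. This problem is also known as the $p$-center problem in an area. Coverings and optimality proofs for small $N$ are due to Tarnai and Gáspár (1995), Heppes and Melissen (1997) and Cafieri et al. (2022), among others. Liu (2022) computes lower bounds from finite subsets.

Kalczynski et al. (2026) determine $r_N(Y)$ for the square and $N\le10$. In this range, they show that a finite set with $r_N(\dot Y)=r_N(Y)$ exists exactly for $N\in\{1,2,3,4,7\}$, and they leave $N>10$ open. Their method starts from a covering that has been proved optimal. To our knowledge, no such covering is available for any $N>10$.

We settle all remaining cases. Theorem 1 shows that every covering of a rectangle with shorter side $1$ and $r\le\sqrt2/6$ has a direction of descent for all discretizations at once. Hence the square has no exact discretization for $N\ge9$. Unlike Kalczynski et al., we analyze a minimal obstruction to descent and never need the covering itself.

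Our second result shows how finite termination can be recovered. We replace the requirement that a given point be covered by the requirement that some *balanced* family of objects have a common point. Such conditions go back to Shapley (1973). For a polytope $Y$ there are only finitely many different ones, and they suffice for convex objects and for pump portfolios (Theorem 2). In related work, Turan et al. (2023) let discretization points depend affinely on $x$, and Kedad-Sidhoum et al. (2023) obtain finite formulations from coverings of a polytope by two or three convex sets.

Section 2 translates descent into a satisfiability problem and studies its minimal unsolvable instances. Section 3 applies this to discs. Section 4 presents the cutting algorithm, and Sect. 5 concludes. The pump model is treated in Appendix A.

## 2 Solution approach: consider a covering as a system of clauses

In Sects. 2 and 3, $Y$ is a rectangle with shorter side $1$, covered by discs of radius $r$ with centers $c_1,\dots,c_N\in Y$. Coinciding discs can be moved together, so we assume that the centers are distinct. A *hole* is a point $v\in Y$ with $\min_i\|v-c_i\|=r$. The second part of the next lemma is Lemma E.1 of Kalczynski et al. (2026).

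**Lemma 1**

1. *At a hole $v$, the vectors $c_i-v$ of length $r$ and the outer normals of the sides containing $v$ positively span $\mathbb R^2$. In particular, there are finitely many holes.*
2. *Let $u=(u_1,\dots,u_N)$ be such that every hole $v$ has an index $i$ with $\|v-c_i\|=r$ and $\langle v-c_i,u_i\rangle>0$. Then every finite $\dot Y\subset Y$ satisfies*
$$\max_{y\in\dot Y}\min_i\|y-c_i-tu_i\|<r\quad\text{for all sufficiently small }t>0. \tag{1}$$

*Proof* Let $z\ne0$ have a nonpositive product with the outer normals at $v$. For small $t>0$, the point $v+tz$ lies in $Y$, and hence in a disc whose circle passes through $v$. This gives $\langle c_i-v,z\rangle>0$, which proves positive spanning. So each hole lies on at least three of the circles and sides, and there are finitely many such points.

For the second statement, a hole is approached by one of its nearest centers. Any other point of $\dot Y$ remains strictly covered by continuity. □

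For a hole $v$, let $D_v\subset(\mathbb R^2)^N$ contain one vector for each $i$ with $\|v-c_i\|=r$. This vector has $v-c_i$ in block $i$ and zeros elsewhere. We look for a $u$ that has a positive product with some member of every $D_v$.

### 2.1 Critical sets

The rest of this section applies to any finite family $(D_v)$ of finite sets of vectors in a Euclidean space.

A vector $u$ *settles* $v$ if $\langle d,u\rangle>0$ for some $d\in D_v$. A set of indices is *solvable* if one vector settles all its elements. It is *critical* if it is not solvable but all its proper subsets are. For a set $A$ of indices, put

$$U_A:=\operatorname{span}\bigcup_{v\in A}D_v,\qquad \operatorname{def}(A):=|A|-\dim U_A .$$

We call $\operatorname{def}(A)$ the *deficiency* of $A$. Two facts are used repeatedly.

- **(R)** If all subsets of $A$ have nonpositive deficiency, then there are linearly independent vectors $d_v\in D_v$, $v\in A$. This is the theorem of Rado (1942).
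- **(S)** If $A$ is solvable and some $u\perp U_A$ settles all elements of $B$, then $A\cup B$ is solvable. To see this, add a large multiple of $u$ to a solution for $A$.

The next lemma adapts standard facts on minimally unsatisfiable formulas, see Aharoni and Linial (1986) and Kullmann (2000).

**Lemma 2** *Let $H$ be critical.*

1. *We have $\operatorname{def}(A)<\operatorname{def}(H)$ for all $A\subsetneq H$. In particular, $\operatorname{def}(H)\ge1$.*
2. *The vectors in $\bigcup_{v\in H}D_v$ positively span $U_H$.*

*Proof* Suppose that a proper subset $A$ maximizes the deficiency among all subsets of $H$. Project the sets $D_v$, $v\in H\setminus A$, onto $U_A^\perp$. In the projected family, a set $B$ has deficiency $\operatorname{def}(A\cup B)-\operatorname{def}(A)\le0$. By (R), some $u\in U_A^\perp$ settles all of $H\setminus A$. By (S), $H$ is solvable, a contradiction.

If the second statement fails, some $u\in U_H\setminus\{0\}$ has a nonnegative product with all the vectors. The elements not settled by $u$ form a proper subset $A$ with $u\perp U_A$. Again (S) gives a contradiction. □

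### 2.2 Critical sets of small deficiency

Let $H$ be critical. We call $B\subseteq H$ *removable* if the vectors belonging to $H\setminus B$ still positively span $U_H$. The removable sets form a simplicial complex $\mathcal D$. An element $v$ is removable if $\{v\}$ is.

For Boolean formulas, deficiencies one and two were analyzed by Davydov et al. (1998) and Kleine Büning (2000). For general vectors we use a topological argument.

**Lemma 3** *Let $H$ be critical with $U_H\ne\{0\}$.*

1. *If $\operatorname{def}(H)=1$, then no element is removable.*
2. *If $\operatorname{def}(H)=2$ and the vectors belonging to the removable elements span $U_H$, then $\mathcal D$ is disconnected.*

*Proof* Put $U:=U_H$, $\nu:=\dim U$ and $k:=\operatorname{def}(H)$. We use reduced homology and cohomology over $\mathbb F_2$.

*Claim: If $U_C=U$ for every $C\subseteq H$ of positive deficiency, then $\tilde H^{k-2}(\mathcal D)\neq0$.*

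For each $v\in H$, let $\ell_v$ be a combination of all members of $D_v$ with generic positive coefficients. By (R), the vectors $\ell_v$, $v\in A$, are linearly independent unless $A$ has a subset of positive deficiency.

Let $F_v$ be the set of unit vectors in $U$ that do not settle $v$. These closed sets cover the unit sphere $S$ of $U$. Let $\mathcal N$ be their nerve, that is, the complex of all $A\subseteq H$ with $\bigcap_{v\in A}F_v\neq\emptyset$. Then
$$\mathcal D=\{B\subseteq H\mid H\setminus B\notin\mathcal N\}.$$

Let $\psi:|\mathcal N|\to U$ be the piecewise linear map that sends $v$ to $-\ell_v$. We show that $\psi$ has no zero. Otherwise, $\sum_{v\in A}\lambda_v\ell_v=0$ for some nonempty $A\in\mathcal N$ and positive $\lambda_v$. Multiplying by a vector $u\in\bigcap_{v\in A}F_v$ shows that $u\perp U_A$. But $A$ has a subset of positive deficiency, so $U_A=U$, a contradiction. By compactness, $\|\psi\|\ge\delta$ for some $\delta>0$.

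For small $\varepsilon$, the open $\varepsilon$-neighborhoods of the $F_v$ in $S$ also have nerve $\mathcal N$. A subordinate partition of unity gives a map $\phi:S\to|\mathcal N|$ with
$$\langle\psi(\phi(u)),u\rangle\ge-\varepsilon\max_v\|\ell_v\|>-\delta .$$
So $\psi(\phi(u))$ is never a negative multiple of $u$, and $\psi\circ\phi$ is homotopic to the inclusion of $S$ in $U\setminus\{0\}$. Hence $\tilde H_{\nu-1}(\mathcal N)\ne0$. Combinatorial Alexander duality (Björner and Tancer 2009) states that $\tilde H_i(\mathcal N)\cong\tilde H^{|H|-i-3}(\mathcal D)$. As $|H|=\nu+k$, the claim follows.

*First statement.* By Lemma 2, only $H$ itself has positive deficiency. The claim gives $\tilde H^{-1}(\mathcal D)\ne0$, which means $\mathcal D=\{\emptyset\}$.

*Second statement.* It suffices to verify the hypothesis of the claim. Suppose that $C$ has positive deficiency and $W:=U\cap U_C^\perp\ne\{0\}$. Then $C\neq H$, so $\operatorname{def}(C)=1$.

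Project the sets $D_v$, $v\in H\setminus C$, onto $W$. By (S), the projected family is not solvable, so it contains a critical set $B$. The deficiency of $B$ in this family is $\operatorname{def}(C\cup B)-1$, and it is at least one. By Lemma 2, $C\cup B=H$. Thus $B$ has deficiency one and its projected vectors span $W$.

By the first statement, each $v\in B$ has a vector $u\in W\setminus\{0\}$ that settles no element of $B\setminus\{v\}$. It settles no element of $C$ either, so $v$ is not removable in $H$. Hence $C$ contains all removable elements, and $U_C=U$, a contradiction. □

## 3 Discretization of the disc covering problem

**Theorem 1** *Let a rectangle $Y$ with shorter side $1$ be covered by discs of radius $r\le\sqrt2/6$ with centers $c_1,\dots,c_N\in Y$. Then there is a $u$ such that (1) holds for every finite $\dot Y\subset Y$. In particular, the covering is not a local minimizer of any problem $\mathrm{CSCP}(\dot Y)$.*

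For the last assertion, note that projecting the moved centers onto $Y$ does not increase their distances to points of $Y$. We draw the consequences before giving the proof.

**Corollary 1** *Let $Y=[0,\lambda]\times[0,1]$ with $\lambda\ge1$.*

1. *If $N\ge3\lceil3\lambda\rceil$, then $r_N(\dot Y)<r_N(Y)$ for every finite $\dot Y\subset Y$. For the square, this applies to all $N\ge9$.*
2. *If $N\le\sqrt3\,\lambda$, then $r_N(\dot Y)=r_N(Y)$ for a set $\dot Y$ of $N+1$ points.*

*Proof* In the first case, $Y$ splits into at most $N$ rectangles with sides at most $1/3$. So $r_N(Y)\le\sqrt2/6$, and Theorem 1 applies to an optimal covering.

In the second case, put $\Delta:=\sqrt{1+\lambda^2/N^2}$. The points $(j\lambda/N,\ j\bmod 2)$, $j=0,\dots,N$, have pairwise distances at least $\Delta$, so they require radius $\Delta/2$. Cutting $Y$ into $N$ equal vertical strips gives a covering with this radius. □

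**Corollary 2** *Using Theorem 1 of Kalczynski et al. (2026) for $N\le8$, the square has a finite subset with $r_N(\dot Y)=r_N(Y)$ if and only if $N\in\{1,2,3,4,7\}$.*

The cited theorem is the statement for $N\le10$ quoted in Sect. 1. Its proof is partly computer-assisted, and no other result of this article depends on it.

**Remark 1** For the square and $N\ge9$, no global solution of a discretized problem is a covering, however the points are chosen. Adaptive discretization without smoothing, run with global solves and zero tolerance, therefore never terminates.

### 3.1 The graph of a critical set

Suppose that Theorem 1 fails. By Lemma 1, the set of holes is not solvable, so it contains a critical set $H$. Put $k:=\operatorname{def}(H)\ge1$. From now on, "hole" means an element of $H$, and we consider only discs whose circles contain such a hole. The bound on the radius is used in the forms $4r<1$ and $6r\le\sqrt2$.

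By Lemma 2, each disc is of one of two kinds.

- It has exactly two holes, and they are antipodal. We call the diameter between them a *bar*.
- The directions from its center to its holes positively span the plane. We call its center a *hub*.

Draw all bars and all segments from a hub to its holes. At each hole on a side of $Y$, also draw the outer normal ray, with two rays at a corner. These *edges* do not cross, because a segment from a center to one of its holes lies in the interior of the Voronoi cell of that center, except for the hole itself.

All angles between consecutive edges are less than $\pi$. This holds at hubs by definition and at holes by Lemma 1. So every vertex has at least three edges, and all faces are convex. Rays occur in all four directions, since a rightmost hole, for example, needs an edge that points to the right.

Join the rays of each side at a vertex at infinity, which represents that side. Connect these four vertices by four *outer edges*. This gives a connected plane graph, whose exterior face we ignore. Hubs and sides are called *anchors*, and $a(F)$ denotes the number of anchors of a face $F$.

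The bars contain no cycle. Otherwise, move the disc of each bar of the cycle towards the next hole. This settles the holes of the cycle and affects no other hole, so $H$ would be solvable by (S). The holes and bars thus form a forest. We call its components *clusters*, and these include single holes. With $h$ hubs and $b$ bars, we have $\dim U_H=2h+b$. So the number of clusters is $|H|-b=2h+k$.

An edge from a cluster $T$ to an anchor is an *attachment*. Going around $T$, two consecutive attachments and the path of bars between them lie on one face. We call this path a *visit*, and its *length* is its number of bars. There are two kinds of visits.

- If the two attachments lead to different anchors, the visit is a *link* between these anchors.
- Otherwise the face has only one anchor, and we call the face a *pocket*.

Let $d(T)$ be the number of links of $T$. The boundary of a face with $a(F)\ge2$ alternates between anchors and *connectors*, which are links or outer edges.

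Two anchors are *close* if they are adjacent sides, or a side and a hub at distance at most $r$, or two hubs at distance less than $2r$. We record three observations.

- **(O1)** The anchors of a link of length zero are close. There is such a link at every leaf of a cluster, and at every cluster that is a single hole.
- **(O2)** A visit of length one is a link, unless its bar lies on a side of $Y$. Indeed, the only circle of radius $r$ through both ends of a bar is its own.
- **(O3)** For every $z\ne0$, a cluster $T$ is attached to a side whose outer normal has a positive product with $z$, or to a hub $c$ with $\langle c,z\rangle>\max_{v\in T}\langle v,z\rangle$. To see this, apply Lemma 1 at a hole where the maximum is attained.

**Lemma 4** *Every cluster has at least three different anchors, so $d(T)\ge3$. Moreover,*
$$\sum_T\big(d(T)-3\big)+\sum_{F:\,a(F)\ge2}\big(a(F)-2\big)=2-k. \tag{2}$$
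*If both connectors of a face with two anchors are links of the same cluster $T$, then $d(T)\ge5$.*

*Proof* Two anchors cannot satisfy (O3). For two hubs, take $\pm z$ orthogonal to their difference. For a hub and a side, take $\pm z$ parallel to the side. For two sides, note that two normals do not positively span the plane.

Let $e$ be the total number of attachments, and contract every cluster to a point. The resulting graph has $3h+k+4$ vertices and $e+4$ edges. By Euler's formula, it has $e+1-3h-k$ faces apart from the exterior one. Since $\sum_Fa(F)=e+4$, we get
$$\big(e-3(2h+k)\big)+\sum_F\big(a(F)-2\big)=2-k.$$
Each pocket contributes $-1$ to the sum, and $e$ equals $\sum_Td(T)$ plus the number of pockets. This gives (2).

For the last statement, join the two links by a segment across the face, and close it up by a path in $T$. The resulting polygon encloses one of the two anchors, which is therefore a hub in $\operatorname{conv}T$. This hub never serves in (O3), so $T$ has three further anchors. If $d(T)=4$, the four links would then join four different pairs of anchors. But two of them join the same pair. □

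In particular, $k\in\{1,2\}$. We call a cluster *flat* if it is a single bar that lies on a side, and its only other attachments lead to one hub at each end. The two hubs form a *flat pair*. Both are close to that side. By (O3), they are not close to each other.

**Lemma 5** *A cluster with $d(T)=3$ is either a single hole with three edges or flat.*

*Proof* The statement is clear for a single hole, so let $T$ contain a bar. It has exactly three anchors, and the attachments to each of them are consecutive. By (O1), it has two or three leaves.

We first note what happens if a bar of $T$ lies on a side $s$, say the bottom one. Then $s$ is an anchor of $T$. By (O3), one of the other two anchors lies to the left of $T$ and one to the right, each being a hub or a vertical side. As the bar has length $2r$, these two anchors are not close.

*First case: $T$ has three leaves.* All links have length zero, so the anchors are pairwise close and no bar lies on a side. By (O2), no visit has length one. At the inner end of a bar to a leaf, both neighboring edges are therefore bars. Hence $T$ is a star with three bars, and its central hole $p$ has no attachment.

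The three faces at $p$ are pockets with different anchors. Their angles at $p$ are less than $\pi$ and sum to $2\pi$, so any two of them sum to more than $\pi$. The pocket of a hub has angle at most $\pi/3$, because its two leaves are at most $2r$ apart. So two of the anchors are sides, and their common leaf is a corner. The bars of their pockets form isosceles triangles over these sides, with base angles $\beta$ and $\pi/2-\beta$. The two angles at $p$ then sum to $\pi$, a contradiction.

*Second case: $T$ is a path.* Each end bar belongs to a visit of length one, and a single bar belongs to two. At most one link has positive length. By (O2), some end bar $vw$ therefore lies on a side $s$. Let $v$ be its leaf. We may assume that $s$ is the bottom side and that $w$ is to the right of $v$.

Let $A$ and $B$ be the anchors to the left and to the right. They are not close, so the link between them is the one of positive length. Hence one leaf is attached exactly to $s$ and $A$, and the other exactly to $s$ and $B$. All attachments along the lower side of the path lead to $s$.

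Two edges at $v$ point right and down, so the third points strictly up and left. Thus $v$ is attached to $A$, and $A$ is a hub. If $w$ is the other leaf, then $B$ is a hub for the same reason, and $T$ is flat.

Suppose that $w$ is not a leaf. It is too far from $A$ to be attached to it. It is not attached to $B$ either, since the other leaf is the only point of $s$ to the left of $B$ that can be. So $w$ has exactly three edges, and its second bar $wz$ points strictly up and right. The hole $z$ is attached neither to $s$ nor to $A$. It is therefore not a leaf, and it is attached to $B$ on the upper side of the path.

The link of positive length is thus $v,w,z$. In particular, no link has length one, so the other end bar also lies on a side. The same argument now shows that the link of positive length ends at the other leaf. But its ends are $v$ and $z$, a contradiction. □

A *defect* is a cluster with $d(T)\ge4$ or a face with $a(F)\ge3$.

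**Lemma 6** *The link between the hubs of a flat cluster either lies on a defect face, or lies on a face with two anchors whose other connector belongs to a defect cluster.*

*Proof* Otherwise, the face has two anchors, and its other connector is a link of positive length between the same hubs. By Lemmas 4 and 5, it belongs to a second flat cluster. On a given side, a flat cluster is determined by its hubs. So the two hubs are both close to two different sides. These sides are adjacent because $2r<1$. The hubs are then at most $\sqrt2\,r$ apart, a contradiction. □

A face bounded by two hubs and two links of length zero is a rhombus. We call a hole *regular* if it lies in the interior of $Y$ and has exactly three edges, all of which lead to hubs.

**Lemma 7**

1. *Let $v$ be a regular hole of a hub $c$, and let both faces along $cv$ be rhombi. Then the directions from $c$ to its other holes positively span the plane. In particular, a regular hole whose three faces are rhombi is removable.*
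2. *Let $c$ be a hub at distance at least $r$ from all corners. Suppose that each of its holes in the interior of $Y$ satisfies the hypothesis of the first statement. Then $c$ has two such holes that are not antipodal.*

*Proof* The two rhombi have angles $\alpha,\alpha'$ at $v$ with $\alpha+\alpha'>\pi$. Their angles at $c$ therefore sum to $2\pi-\alpha-\alpha'<\pi$. This proves the first statement.

For the second, we find an open half of the circle around $c$ that lies in the interior of $Y$. This is clear if $c$ is close to at most one side. Otherwise, we may assume that the two sides meet at the origin and that $c=(\xi,\zeta)$ with $0\le\xi,\zeta\le r\le\|c\|$. Every unit vector $\omega$ with $\langle\omega,(\zeta,\xi)\rangle>0$ then satisfies $\omega_1>-\xi/\|c\|$ and $\omega_2>-\zeta/\|c\|$. So $c+r\omega$ is an interior point.

This half circle contains a hole, because $c$ is a hub. By the first statement, it contains a second one. □

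### 3.2 Proof of Theorem 1

By (2), there is no defect if $k=2$. If $k=1$, there is exactly one, and it is a face with three anchors or a cluster with four links. Let $Z$ be the cyclic sequence of the three or four anchors between the connectors or links of the defect. If $k=2$, let $Z$ be empty.

We call a corner of $Y$ *touched* if $Z$ contains both sides through it, or a hub at distance $r$ from it.

*An untouched corner is a hole attached to a hub outside $Z$.* To see this, consider the face along the outer edge between its two sides. This face is not a defect, so its other connector is a link between these two sides. The link belongs neither to a defect nor to a flat cluster. By Lemma 5, its cluster is a single hole with three edges, which must be the corner. Its third edge leads to a hub, and this hub is not in $Z$.

**First case: $k=2$.** By Lemmas 5 and 6, every cluster is a single hole with three edges. Hence there are no pockets, and every face has two anchors. All holes in the interior of $Y$ are regular and have three rhombic faces. They are removable by Lemma 7.

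All four corners are holes, so the second part of Lemma 7 applies to every hub. Hence the vectors belonging to the removable holes span $U_H$. Each of the four corner hubs has at least two removable holes within distance $2r$ of its corner. As $4r<1$, the complex $\mathcal D$ has at least eight vertices.

Two removable holes form a removable pair unless they are consecutive around some hub. In that case they lie on a common face. Each hole lies on three faces, and each face has at most two holes. So each vertex of $\mathcal D$ is adjacent to all but at most three of the others. With at least eight vertices, this makes $\mathcal D$ connected, which contradicts Lemma 3.

**Second case: $k=1$.** By Lemma 6, both hubs of every flat cluster belong to $Z$. Moreover,

$$\text{consecutive members of $Z$ are close or form a flat pair.} \tag{3}$$

For a defect face, this follows by applying Lemma 5 to its connectors. For a defect cluster, each link lies on a face with two anchors. By Lemma 4, the other connector of that face is an outer edge or belongs to a different cluster, and Lemma 5 applies again.

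*Step 1: At most one corner is untouched.* By Lemma 3, no hole is removable. So every regular hole lies on a face that is not a rhombus. By Lemmas 5 and 6, this face is the defect face, or it has two anchors and its other connector is a link of positive length of the defect cluster. A defect face has three connectors. By (O1), a defect cluster has at most two links of positive length. Hence there are at most three regular holes.

Let $c\notin Z$ be the hub of an untouched corner. Every cluster attached to $c$ is a single hole with three edges, and every face at $c$ has two anchors. So its interior holes are regular, and the faces along their edges to $c$ are rhombi. By Lemma 7, $c$ has at least two regular holes. As $4r<1$, two untouched corners would give four different regular holes.

*Step 2: Two opposite corners cannot both be touched.* There are three possibilities.

(a) *Both are touched through their sides.* Then the defect is a cluster whose anchors are the four sides. It has a bar, and each of its leaves is a corner. By Lemma 1, the bar at such a leaf points into the interior of $Y$. Its other end has no attachment and so has at least three bars. Different leaves give different ends, since $4r<1$. But a tree with an edge has more leaves than vertices of degree at least three.

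(b) *One is touched through its sides and the other through a hub $c$.* As $Z$ has at most four members, $c$ is consecutive to one of these sides. Its distance from that side is at least $1-r>r$, contrary to (3).

(c) *They are touched through hubs $c$ and $c'$.* These hubs are neither close to each other nor close to a common side. By (3), $Z=(c,A,c',A')$, where $A$ and $A'$ are hubs.

If $A$ were close to both $c$ and $c'$, the diagonal of $Y$ would be shorter than $6r\le\sqrt2$. Suppose that $A$ is close to $c$ and forms a flat pair with $c'$. Then $A$ is within $3r$ of one corner and within $r$ of a side through the opposite corner, contrary to $4r<1$. The same holds with $c$ and $c'$ exchanged.

So $A$ forms flat pairs with both $c$ and $c'$, and so does $A'$. No two consecutive members of $Z$ are then close. But $Z$ has four members, so the defect is a cluster, and this contradicts (O1).

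By Step 1, at least three corners are touched. Two of them are opposite, which contradicts Step 2. Hence there is no critical set, and Lemma 1 proves the theorem. □

## 4 A cutting algorithm with finite termination

Theorem 1 rests on the fact that small uncovered regions can avoid any fixed finite set. We now introduce constraints that follow these regions as $x$ changes.

Consider a general CSCP in which $Y\subset\mathbb R^m$ is a full-dimensional polytope with $q$ facets, and put $L:=N+q$. Let $S_i(x):=P_i(x)\cap Y$ for $i\le N$. Let $S_{N+1},\dots,S_L$ be the facets, with outer normals $a_{N+1},\dots,a_L$.

Given vectors $a=(a_1,\dots,a_N)$ in $\mathbb R^m$, we call $\sigma\subseteq\{1,\dots,L\}$ *balanced* if $0\in\operatorname{conv}\{a_i\mid i\in\sigma\}$. The associated *cut* is the condition

$$\bigcap_{i\in\sigma}S_i(x)\ne\emptyset\quad\text{for some balanced }\sigma. \tag{4}$$

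Equivalently, there are $y\in Y$, $\mu\in\mathbb R^L$ and $\beta\in\{0,1\}^L$ with

$$0\le\mu\le\beta,\qquad \sum_i\mu_i=1,\qquad \sum_i\mu_ia_i=0,\qquad \beta_i=1\ \Rightarrow\ y\in S_i(x).$$

A cut thus needs $L$ binary and $L+m$ continuous variables. For comparison, the usual formulation of one discretization point needs $N$ binary variables. Each cut defines a closed subset of $X$.

**Lemma 8** *Every feasible point of CSCP satisfies all cuts. If the sets $P_i(x)$ are convex, then an infeasible $x$ violates some cut.*

*Proof* Let $x$ be feasible and put $\Phi(y):=\operatorname{conv}\{a_i\mid i\le N,\ y\in P_i(x)\}$. Consider the correspondence
$$(y,p)\mapsto\operatorname*{argmin}_{y'\in Y}\langle p,y'\rangle\times\Phi(y)$$
on $Y\times\operatorname{conv}\{a_1,\dots,a_N\}$. It has a closed graph and nonempty convex values, so it has a fixed point $(y,p)$ by Kakutani (1941). Then $p\in\Phi(y)$, and $-p$ is a nonnegative combination of the normals of the facets through $y$. So $\{i\mid y\in S_i(x)\}$ is balanced.

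Let $x$ be infeasible. The uncovered set is relatively open, so it contains an interior point $y^*$ of $Y$. By convexity, there are vectors $a_i$ with $\langle a_i,y-y^*\rangle>0$ for all $y\in S_i(x)$, $i\le N$. The facet normals satisfy the same inequality. Hence no family with a common point is balanced. □

If the $g_{ij}(x,\cdot)$ are convex and differentiable, one can take $a_i=-\nabla_yg_{ij}(x,y^*)$ for any $j$ with $g_{ij}(x,y^*)>0$.

**Algorithm 1** Solution procedure based on balanced cuts

1. Start without cuts.
2. Minimize $f$ over $X$ subject to the cuts found so far. If this problem is infeasible, stop. Otherwise, let $x$ be a solution.
3. If the sets $P_i(x)$ cover $Y$, stop and return $x$.
4. Add a cut violated by $x$ and go to step 2.

**Theorem 2** *Let $Y$ be a full-dimensional polytope, and suppose that every infeasible $x\in X$ violates some cut. This holds if all $P_i(x)$ are convex, and for the pump model of Appendix A in logarithmic coordinates. If its steps are carried out exactly, Algorithm 1 stops after adding at most $(22L^m)^{mN}$ cuts.*

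*If it stops in step 2, then CSCP is infeasible. Otherwise, the returned point is a global (local) minimizer of CSCP whenever it is a global (local) minimizer of the last subproblem.*

*Proof* A cut depends only on its family of balanced sets. The matrix $(a_1,\dots,a_L)$ has rank $m$, so this family is determined by the signs of its $m\times m$ minors (Björner et al. 1999, Sect. 3.5). The minors are at most $L^m$ polynomials of degree at most $m$ in $mN$ variables.

For $s\ge l$, any $s$ polynomials of degree at most $d$ in $l$ variables have at most $(8eds/l)^l$ sign patterns (Alon 1995). Repeating a minor if necessary, we find at most $(22L^m)^{mN}$ different cuts. No cut is added twice, because each iterate satisfies all earlier cuts.

By Lemma 8, every subproblem is a relaxation of CSCP. This proves the remaining statements. □

Theorem 2 needs no constraint qualification and no convexity in $x$. For discs, the subproblems are mixed-integer second-order cone programs. Algorithm 1 therefore terminates on the instances of Corollary 1, where discretization cannot. Discretization points may be added alongside the cuts without affecting the theorem.

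## 5 Conclusion

For nine or more equal discs in the square, every finite discretization underestimates the optimal radius. Together with the known small cases, this decides for every $N$ whether an exact discretization exists. For rectangles, the number of discs beyond which exactness always fails grows linearly with the aspect ratio. Balanced cuts restore finite termination when a polytope is covered by convex objects, and for pump portfolios.

Several questions remain. For a convex $q$-gon, the right-hand side of (2) becomes $q-2-k$, so extending our proof calls for a version of Lemma 3 for larger deficiency. In higher dimensions, the planar count is not available. Finally, the bound in Theorem 2 is exponential, and we have not tested Algorithm 1 numerically.

## A Pump model

For a design point $(x_{2i-1},x_{2i})$, a minimum efficiency $\eta\in[0.1,\eta_{\max}]$ and $\lambda\in[0,1/3]$, we take the operation area

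$$P_i(x)=\big\{(x_{2i-1}\,n\theta,\ x_{2i}\,n^2h(\theta))\ \big|\ n_{\min}\le n\le n_{\max},\ \eta_{\max}\theta(2-\theta)\ge\eta\big\},$$

where $h(\theta)=(2-\theta)(1-\lambda+\lambda\theta)$ and $n_{\min}>0$. The set $Y$ is an axis-parallel rectangle in the open positive quadrant, and the design points lie in $Y$.

This is the model of Krieg et al. (2022, Appendix A), provided that the first term of their speed formula is read as $(1-3\lambda)y_1/(4(1-\lambda)x_{2i-1})$. This reading differs from the printed term, and it gives speed one at the design point.

**Proposition 1** *In the coordinates $(\xi,\zeta)=(\ln y_1,\ln y_2)$, every infeasible $x$ violates some cut.*

*Proof* The set $Y$ is again a rectangle. Put $\varphi(t):=\ln h(e^t)$. With $\theta=e^t<2$,
$$\varphi'(t)=-\frac{(1-3\lambda)\theta+2\lambda\theta^2}{h(\theta)}$$
is negative and strictly decreasing. Extend $\varphi$ from the relevant compact interval to $\mathbb R$ so that both properties are kept.

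Each $P_i(x)$ is a translate of the image of a box under the homeomorphism $(s,t)\mapsto(s+t,\,2s+\varphi(t))$. The coordinate curves of this map are lines of slope $2$ and translates of the graph of $\varphi$.

Let $(\xi^*,\zeta^*)$ be an uncovered interior point. Each $P_i(x)$ lies strictly above or strictly below one of its coordinate curves through this point. Write this curve as $\zeta=\gamma_i(\xi)$ and put $\kappa_i:=\gamma_i'(\xi^*)$. We call $i$ *upper* or *lower* accordingly, and set $a_i:=(-\kappa_i,1)$ or $a_i:=(\kappa_i,-1)$. The top and bottom sides fit this description with $\gamma_i\equiv\zeta^*$. Any two of the functions $\gamma_i$ either coincide or have a difference whose derivative has a constant strict sign.

Let $(\xi,\zeta)$ be a common point of a family $\sigma$. We find a vector $z$ with $\langle a_i,z\rangle>0$ for all $i\in\sigma$, which shows that $\sigma$ is not balanced.

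- If $\xi=\xi^*$, take $z=(0,\zeta-\zeta^*)$.
- If $\xi>\xi^*$, then $\gamma_i(\xi)<\zeta<\gamma_j(\xi)$ for all upper $i$ and lower $j$ in $\sigma$. Hence $\kappa_i<\kappa_j$. Take $z=(1,\kappa)$, with $\kappa$ above all these $\kappa_i$ and below all these $\kappa_j$. This also works for the right side of $Y$, and the left side cannot belong to $\sigma$.
- If $\xi<\xi^*$, the order of the slopes is reversed. Take $z=(-1,-\kappa)$, with $\kappa$ below all these $\kappa_i$ and above all these $\kappa_j$. □
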